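# The Exact Price of Fairness in Long-Term Algorithmic Selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated selection decisions, such as lending, change the scores on which later decisions are based. In a stylized model of this feedback, Jabbari and Wang (2026) bound the long-term *Price of Fairness* (PoF) by the order of the failure probability. They require rare failures, geometrically decaying failure probabilities, and a large fairness tolerance. We remove these restrictions and determine the long-term PoF exactly. Their bound turns out to need one further hypothesis, and with that hypothesis the PoF is exactly zero at every large horizon. We then consider $n$ individuals who start strictly within the tolerance. Keeping them fair in each of $T$ rounds with probability one, under any convex Lipschitz measure of disparity, adds only $O(1/T+1/\sqrt n)$ to the long-term price. Both terms are tight. For the gap in means under positive drift, an index policy is optimal up to a constant number of individuals.

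## 1 Introduction

A selection rule affects the population on which it will later operate. A repaid loan raises a credit score and a default lowers it, so a rule that looks fair today may widen disparities tomorrow [10]. The cost of fairness should therefore be measured over many rounds.

Jabbari and Wang [8] study this cost when the mean scores of two groups must end within $\alpha$ of each other. Their main long-term result [8, Theorem 4] states that the limiting PoF is $O(p_{\rm fail})$, where $p_{\rm fail}$ bounds the failure probability of selectable individuals. It assumes that:

- one group has an advantage exceeding some $\beta>0$;
- $p_{\rm fail}$ is a small multiple of $\beta/x_{\max}$, where $x_{\max}$ is the top score;
- every success divides the failure probability by at least three;
- $\alpha$ exceeds, by at least $\beta$, the contribution of unselectable individuals to either mean.

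To our knowledge this is the best bound available for their model. They leave open fairness in every round, fairness of whole distributions, and more than two groups.

**Our Results and Contributions.** We drop all four assumptions and allow any number of disjoint groups.

1. *The exact price.* Theorem 2 gives the PoF up to $O(1/T)$ at every tolerance above the feasibility threshold, and identifies exactly when its limit vanishes. Under positive drift, Theorem 1 gives a closed form.
2. *The regime of [8].* The $O(p_{\rm fail})$ bound can fail when the groups have different fractions of unselectable members (Proposition 1). When the fractions agree, the PoF is exactly $0$ for all large $T$, over a wider range of $\alpha$ (Corollary 1).
3. *Fairness in every round and every realization.* From a strictly fair start, this stronger requirement costs only an additional $O(1/T+1/\sqrt n)$ (Theorem 3). The result covers total variation and earth mover's distance.
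4. *Finite populations.* For the gap in means under positive drift, a simple policy loses only $O(1)$ individuals against the best policy. For two groups this yields the exact $1/\sqrt n$ term of the price (Theorem 4).

## 2 Related Work

**Fairness in Stylized Dynamic Settings.** The score dynamics come from Liu et al. [10], and the multi-step objective and constraint from [8]. Zhang and Hosoi [14] observed in a related model that a fixed threshold produces an absorbing Markov chain, in which inequality can persist. We optimize over adaptive policies and compute what limiting that inequality costs. Rateike et al. [11] design policies with fair stationary distributions. Valdrighi et al. [12] ask when a fairer threshold policy dominates another after deployment.

**Constrained MDPs and Index Policies.** Lemma 1 is the standard occupation-measure description of constrained stopping [1, 7]. Our index is an undiscounted Gittins index [5, 6], and Lemma 4 adapts Weber's prevailing-charge argument [13]. Aminian et al. [2] show that mixing two index policies is optimal for sequential search under one affine constraint in expectation. Theorem 1 has the same structure. Theorems 3 and 4 concern constraints on the realized population, which their results do not address.

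**Bounded Regret under Hard Constraints.** Constant regret is known for the multisecretary problem [3] and for i.i.d. arms with replenishable resources [9]. As in [3], we compare with a benchmark built from the realized randomness. In our problem, individuals are Markov chains, and each group's budget is determined by the random outcomes of the other groups.

## 3 Multi-step Setting

### 3.1 Model and Notation

Scores lie in $\{0,\dots,M\}$, where $M=x_{\max}$. There are $n$ individuals in $k\ge2$ groups. Group $g$ has $n_g$ members, weight $w_g=n_g/n$, initial score distribution $D_g$, and initial mean $\mu_g$. Let $n_{\min}=\min_g n_g$.

A selected individual with score $x$ succeeds with probability $p(x)$, independently of everything else. Success yields utility $U^+>0$ and new score $\min\{x+a,M\}$. Failure yields $U^-<0$ and new score $\max\{x-b,0\}$. Here $a$ and $b$ are positive integers, written $C^+$ and $-C^-$ in [8]. An unselected individual keeps her score and yields nothing.

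Let $C_4=\{x: p(x)a<(1-p(x))b\}$. Under the standing assumptions of [8], this is their category of unprofitable and degrading scores. We retain the following part of their hypotheses throughout.

**Assumption 1.** The function $p$ is nondecreasing, $p(M)=1$, and no policy selects a score in $C_4$.

Call the scores in $E=\{0,\dots,M-1\}\setminus C_4$ *open*. We assume $E\ne\emptyset$ and put $p_{\rm fail}=\max_{x\in E}(1-p(x))$.

The *investment chain* $(X_t)$ is the score of an individual who is selected whenever this is allowed. Its transition matrix $P$ is absorbing on $C_4\cup\{M\}$, and $\sigma$ denotes the absorption time. Define
$$h(x)=\Pr\nolimits_x(X_\sigma=M),\qquad \nu_g^*=D_gP^\infty,\qquad m_g=\mathbb E_{D_g}[X_\sigma].$$
We have $h>0$ on $E$, because consecutive successes lead to $M$.

A *profile* $\nu=(\nu_g)$ lists one distribution per group. Write
$$\|\nu\|=\max_g\|\nu_g\|_1,\qquad \mathrm{top}(\nu)=\sum_g w_g\nu_g(M),\qquad H=\mathrm{top}(\nu^*).$$
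We assume $H>0$, which says that someone can be selected.

Policies may be randomized and may use the whole history. After $t$ rounds, $\hat D^t$ is the realized profile and $D^t=\mathbb E\hat D^t$. The expected utility per capita over $T$ rounds is $V_T$. Constants in $O(\cdot)$ may depend on the model parameters, including $D_g$, $w_g$ and $\alpha$, but never on $T$ or $n$.

### 3.2 Fairness Definition

**Definition 1.** A *disparity measure* is a convex function $G$ of the profile such that $|G(\nu)-G(\nu')|\le\kappa\|\nu-\nu'\|$ for some $\kappa>0$.

The main example is the *mean gap*: the largest group mean minus the smallest, with $\kappa=M$. For $k=2$ it is the measure of [8]. Other examples are the largest pairwise total variation distance ($\kappa=1$) and earth mover's distance ($\kappa=M$).

**Definition 2.** A policy is *$\alpha$-fair* if $G(D^T)\le\alpha$. Let $\mathrm{OPT}_T$ and $\text{Fair-OPT}_T(\alpha)$ be the largest values of $V_T$ over all policies and over $\alpha$-fair policies. The price of fairness of the instance is
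$$\mathrm{PoF}_T(\alpha)=1-\text{Fair-OPT}_T(\alpha)/\mathrm{OPT}_T .$$

### 3.3 Characterization of the Optimal Policies

We first describe the distributions that a policy can produce. Let
$$\mathcal N_g=\{\nu_g=D_g+y(P-\mathrm{Id}):\ y\ge0,\ y=0\text{ off }E,\ \nu_g\ge0\},\qquad \mathcal N=\prod_g\mathcal N_g .$$

> **A plan.** Always select everyone at $M$. Select a member of group $g$ at an open score $x$ with a fixed probability $\varphi_g(x)$. Once she has been passed over, never select her again.

**Lemma 1.** *Every policy has $D^t\in\mathcal N$ for all $t$. The polytope $\mathcal N_g$ is the set of laws of $X_\tau$, where $X_0\sim D_g$ and $\tau\le\sigma$ is a randomized stopping time. Every $\nu\in\mathcal N$ is the limiting profile of a plan.*

Define
$$\alpha_{\min}=\min_{\nu\in\mathcal N}G(\nu),\qquad \alpha_{\rm free}=G(\nu^*),\qquad F(\alpha)=\max\{\mathrm{top}(\nu):\nu\in\mathcal N,\ G(\nu)\le\alpha\}.$$
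For the three example measures, $F(\alpha)$ is a linear program whose size does not depend on $T$ or $n$. For the mean gap we can solve it explicitly under one more assumption.

**Assumption 2.** The drift after clipping, $d(x)=\mathbb E_x[X_1-x]$, satisfies $d_0:=\min_{x\in E}d(x)>0$.

| Assumption | Used in | Justification |
|---|---|---|
| 1 | All results | Already assumed in [8, Theorem 4]. |
| 2 | Theorems 1 and 4 | Holds whenever $p_{\rm fail}<1/(1+b)$, and in the synthetic baseline of [8]. |

The *index* of an open score is the best probability of reaching $M$ per unit of expected score gain:
$$I(x)=\sup_{1\le\tau\le\sigma}\frac{\Pr_x(X_\tau=M)}{\mathbb E_x[X_\tau-x]}\in(0,1/d_0].$$
Set $I=0$ off $E$, and let $\bar I=\max_x I(x)$. For $\lambda\ge0$, let $\tau_\lambda$ be the first $t\ge0$ with $I(X_t)\le\lambda$. In particular $\tau_0=\sigma$. Put
$$K_g(\lambda)=\mathbb E_{D_g}[X_{\tau_\lambda}-X_0],\qquad m_*=\min_g m_g,\qquad R_g=m_*+\alpha-\mu_g .$$
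The step function $K_g$ is the growth in mean needed to serve all indices above $\lambda$. The number $R_g$ is the growth that fairness leaves room for.

**Theorem 1.** *For the mean gap under Assumption 2, we have $\alpha_{\min}=(\max_g\mu_g-m_*)^+$ and $\alpha_{\rm free}=\max_gm_g-m_*$. For $\alpha\ge\alpha_{\min}$,*
$$F(\alpha)=\sum_gw_g\Big(D_g(M)+\int_0^{\bar I}\min\{K_g(\lambda),R_g\}\,d\lambda\Big).\tag{1}$$
*In each group, the optimum is attained by a mixture of at most two rules $\tau_\lambda$.*

See Appendix A for the proofs of this section.

**Remark 1.** In the single-step problem it is optimal to rank by score [8, Theorem 1]. The index can reverse that order. For $M=5$, $a=2$, $b=1$ and $p=(0,0.4,1,1,1,1)$, we get $I(1)=2/5>1/3=I(2)$.

### 3.4 Price of Fairness

We now state the main result. For $\alpha\ge\alpha_{\min}$, let $\mathrm{PoF}_\infty(\alpha)=1-F(\alpha)/H$.

**Theorem 2.** *For every disparity measure, the following hold.*

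1. *If $\alpha<\alpha_{\min}$, no policy is $\alpha$-fair at any horizon.*
2. *If $\alpha>\alpha_{\min}$, then $\mathrm{PoF}_T(\alpha)=\mathrm{PoF}_\infty(\alpha)+O(1/T)$. An $\alpha$-fair plan attains this bound.*
3. *$\mathrm{PoF}_\infty(\alpha)=0$ if and only if $\alpha\ge\alpha_{\rm free}$. If $\alpha>\alpha_{\rm free}$, then $\mathrm{PoF}_T(\alpha)=0$ for all sufficiently large $T$.*

To compare with [8], take two groups $A,B$ and the mean gap. Let
$$c_g=D_g(C_4),\qquad \Gamma_g=\sum_{x\in C_4}xD_g(x),\qquad \bar\alpha=|\Gamma_A-\Gamma_B-M(c_A-c_B)|,$$
and let $\rho=\max_{x\in E}(1-h(x))$. Theorem 4 of [8] assumes $\alpha\ge\max\{\Gamma_A,\Gamma_B\}+\beta$ and $p_{\rm fail}\le\beta/(NM)$ for a large constant $N$. It also assumes the *decay condition* $1-p(x+a)\le(1-p(x))/3$.

**Corollary 1.** *We have $|\alpha_{\rm free}-\bar\alpha|\le M\rho$. If all scores outside $C_4$ are always selected, the limiting realized gap exceeds $\bar\alpha+z$ with probability at most $2M\rho/z$, for any $z>0$. Moreover, $\rho\le(1+b/a)p_{\rm fail}$ always, and $\rho\le\frac32p_{\rm fail}$ under the decay condition.*

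*In particular, suppose $c_A=c_B$ and $p_{\rm fail}\le\beta/(NM)$. Suppose also that either $N\ge2(1+b/a)$, or $N\ge3$ and the decay condition holds. Then for every $\alpha>|\Gamma_A-\Gamma_B|+\beta/2$, we have $\mathrm{PoF}_T(\alpha)=0$ for all large $T$.*

The hypothesis $c_A=c_B$ does not appear in [8], whose bound on the final gap omits the term $M(c_B-c_A)$. Some such hypothesis is necessary.

**Proposition 1.** *There are instances with arbitrarily small $p_{\rm fail}$ that satisfy all hypotheses of [8, Theorem 4], including the condition on $\alpha$, and have $\lim_T\mathrm{PoF}_T(\alpha)>0.6$.*

**Remark 2 (Multiple opportunities).** In the multi-opportunity setting of [8], a score update averages $m$ outcomes. Let $p$ be defined on the multiples of $1/m$ in $[0,M]$, and average the utilities likewise. The proof of Theorem 2 needs only a finite absorbing chain with $h>0$ on $E$, so it applies for every fixed $m$. So does the bound $|\alpha_{\rm free}-\bar\alpha|\le M\rho$.

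Suppose the unclipped drift is at least $1$ on $E$, as in [8, Theorem 5]. Since $2M$ updates of size at least $1/2$ reach $M$, Hoeffding's inequality gives $\rho\le2Me^{-m/(2(a+b)^2)}$. Hence for each $\alpha>\bar\alpha$, a value of $m$ independent of $T$ gives zero PoF at all large horizons. The requirement in [8] is $m=\Omega(\log T)$.

## 4 Finite-population Setting

### 4.1 Model and Notation

Definition 2 constrains only an expectation in the last round. We now constrain what happens to the actual population.

**Definition 3.** A policy is *surely $\alpha$-fair* if, with probability one, $G(\hat D^t)\le\alpha$ for all $0\le t\le T$. We write $\mathrm{PoF}^{\rm sure}_T(\alpha)$ for the corresponding price.

This requires $G(D)\le\alpha$, and we let $\gamma=\alpha-G(D)$. By Jensen's inequality, $\mathrm{PoF}^{\rm sure}_T\ge\mathrm{PoF}_T$. Let $L=(M+a+b)^2$, which bounds $\mathbb E_x\sigma$ (Lemma 2).

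**Technical Overview.** An optimal plan may pass through unfair profiles, because groups climb at different speeds. However, the straight segment from the initial profile to the optimal one is fair by convexity. Geometric start times keep the expected profile near that segment. Both the deviation from the segment and the available slack are then proportional to the fraction still waiting. A constant release rate therefore suffices, and random fluctuations force a halt only when about a $1/\sqrt n$ fraction remains.

For the sharper result, we replace $K_g$ and $R_g$ in (1) by their realized values. Positive drift prevents any policy from beating this benchmark by more than $O(1)$ individuals.

### 4.2 Price of Fairness

**General Disparity Measures.**

> **The staggered investment policy.** Fix a plan attaining $F(\alpha)$, and let $\varepsilon=\min\{1,\gamma/\kappa\}/(64L)$. Always select everyone at $M$.
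>
> - Each individual independently waits $j\ge0$ rounds with probability $\varepsilon(1-\varepsilon)^j$, and then follows the plan.
> - Before round $t+1$, let $\hat f_{g,t}$ be the fraction of group $g$ about to be selected at open scores. If $G(\hat D^t)+2\kappa\max_g\hat f_{g,t}>\alpha$, stop selecting open scores for good.

**Theorem 3.** *Let $G$ be any disparity measure.*

*(a) If $G(D)<\alpha$, the staggered policy is surely $\alpha$-fair and attains*
$$\mathrm{PoF}^{\rm sure}_T(\alpha)=\mathrm{PoF}_\infty(\alpha)+O\big(1/T+1/\sqrt n\big).$$

*(b) Let $\alpha>\alpha_{\min}$ and $\delta\in(0,1)$, with no condition on $G(D)$. For large $T$ and $n$, there is a plan that, with probability at least $1-\delta$, has $G(\hat D^t)\le\alpha$ for all $t\ge2L\lceil\log_2T\rceil$. It satisfies*
$$1-V_T/\mathrm{OPT}_T\le\mathrm{PoF}_\infty(\alpha)+O\big(1/T+\sqrt{\log(2/\delta)/n}\big).$$

**The Mean Gap.** Call a group *unfinished* if one of its members has an open score.

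> **The catch-up policy.** Always select everyone at $M$.
>
> - In each round, take an unfinished group of lowest current mean, and in it a member of highest index.
> - Select her, unless a success or a failure would push the gap above $\alpha$. In that case, stop selecting open scores for good.

For two groups, label them so that $m_A\ge m_B$. Let $\ell$ be the length of $\{\lambda\in[0,\bar I):K_A(\lambda)=R_A\}$. It is zero except at the finitely many breakpoints of (1). When $\ell>0$, take any $\lambda$ in this set and put
$$v=\frac1{w_A}\sum_xD_A(x)\operatorname{Var}_x(X_{\tau_\lambda})+\frac1{w_B}\sum_xD_B(x)\operatorname{Var}_x(X_\sigma).$$
Otherwise put $v=0$.

**Theorem 4.** *Consider the mean gap under Assumption 2, with $G(D)<\alpha$. The catch-up policy is surely $\alpha$-fair. Compare it with any policy, of any horizon, whose final realized gap is at most $\alpha$ with probability one. In each group, the expected number of individuals that the catch-up policy eventually brings to $M$ is smaller by at most $O(1)$. For two groups,*
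$$\lim_{T\to\infty}\mathrm{PoF}^{\rm sure}_T(\alpha)=\mathrm{PoF}_\infty(\alpha)+\frac{w_A\ell}{H}\sqrt{\frac{v}{2\pi n}}+O(1/n).$$

Both theorems are proved in Appendix B.

## 5 A Tight Example

Let $M=2$, $a=b=1$, $U^\pm=\pm1$ and $p=(0,\frac34,1)$. Take two equal groups and the mean gap. All of $A$ starts at $1$, and $B$ is split evenly between $0$ and $2$. The initial gap is zero.

**The Horizon.** Selecting a fraction $y$ of $A$ creates an expected gap of $y/2$. It is best done in the first round, when each selected member is worth $(3T-1)/4$ in total. Each member of $B$ at score $2$ is worth $T$. For $0<\alpha<1/2$, this gives
$$\mathrm{PoF}_T(\alpha)=(1-2\alpha)\frac{3T-1}{5T-1}=(1-2\alpha)\Big(\frac35-\frac{2}{5(5T-1)}\Big).$$
So the $1/T$ term in Theorem 2 is tight. For fixed $T$ and large $n$, the same value is approached surely: select a fraction $2\alpha-o(1)$ of $A$ over finitely many safe batches only when $T$ permits, and otherwise pay more. In either case sure fairness allows at most a fraction $\alpha$ of $A$ in the first round, so it raises the price by $\Omega(1/T)$ over $\mathrm{PoF}_T$.

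**The Population.** At $\alpha=1/2$ we have $\mathrm{PoF}_\infty=0$ and $\ell=v=3/2$. By Theorem 4, the long-term price of sure fairness is $\Theta(1/\sqrt n)$. Thus the extra cost of sure fairness can be of order $1/T$ and of order $1/\sqrt n$.

## 6 Discussion and Future Work

In the long term, fairness is free exactly when the tolerance covers the disparity produced by full investment. Below that level the cost is permanent. When failures are rare, that level is governed by the individuals whom the decision-maker refuses to select, so a longer horizon does not remove the cost.

Several questions remain. We keep the assumption $p(M)=1$. Without it, and with $C_4\neq\emptyset$, total utility stays bounded as $T$ grows and the problem changes character. We do not treat the boundary cases $\alpha=\alpha_{\min}$ in Theorem 2 and $\alpha=G(D)$ in Theorem 3(a). Finally, the catch-up policy invests in one person per round and so needs $T\gg n$. A parallel version with the same guarantee would be of interest.

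## A Omitted Details from Section 3

### A.1 Preliminaries and Proof of Lemma 1

**Lemma 2.** *For every $x$, $\mathbb E_x\sigma\le L$ and $\Pr_x(\sigma>t)\le\psi_t:=2^{-\lfloor t/(2L)\rfloor}$.*

*Proof.* Clipping at $M$ can occur only in the last step, so omitting it does not change $\sigma$. At $x\in E$, the unclipped increment $\xi$ has $\mathbb E\xi\ge0$ and $\xi^2\ge1$. Hence $\mathbb E(x+\xi+b)^2\ge(x+b)^2+1$, and clipping at $0$ only increases the left side. The process $(X_t+b)^2$ stays in $[0,L]$, so $\mathbb E_x\sigma\le L$. For the tail, apply Markov's inequality to successive blocks of $2L$ steps. ∎

*Proof of Lemma 1.* Fix a policy. For $x\in E$, let $y(x)$ be the expected number of selections at $x$ per member of $g$ in the first $t$ rounds. Summing the expected changes gives $D^t_g=D_g+y(P-\mathrm{Id})$. The same identity holds for the law of $X_\tau$, with $y$ counting visits before $\tau$.

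The function $\chi(x)=\mathbb E_x\sigma$ satisfies $(P-\mathrm{Id})\chi=-1$ on $E$. Thus every feasible $y$ obeys
$$\textstyle\sum_xy(x)=D_g\chi-\nu_g\chi\le L,\tag{2}$$
and $\mathcal N_g$ is a polytope.

Conversely, given $y$ and $\nu_g$, set $\varphi_g(x)=y(x)/(y(x)+\nu_g(x))$, with $0/0=0$. Then $y(x)=\varphi_g(x)(D_g+yP)(x)$ on $E$. The expected selection counts of this plan solve the same linear system. The solution is unique, because $P$ restricted to $E$ has spectral radius below one. So the plan ends in $\nu_g$. ∎

**Lemma 3.** *Every policy has $V_T\le TU^+\mathrm{top}(D^T)+U^+L$. Suppose a policy, run indefinitely, always selects everyone at $M$. Suppose also that each individual's last selection at an open score occurs in a round of expectation at most $\Lambda$. Then*
$$V_T\ge TU^+\mathrm{top}(D^\infty)-U^+\Lambda-|U^-|L.$$

*Proof.* By (2), selections at open scores contribute between $U^-L$ and $U^+L$. The mass at $M$ never decreases, which gives the upper bound. An individual who reaches $M$ in round $s$ then earns at least $U^+(T-s)$, which gives the lower bound. ∎

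### A.2 Proof of Theorem 1

Let $J_t=\min_{s\le t}I(X_s)$. Following [13], we call $J_t$ the *charge* of the step from $X_t$ to $X_{t+1}$.

**Lemma 4.** *Under Assumption 2, for every $x$ and every randomized stopping time $\tau\le\sigma$,*
$$\Pr\nolimits_x(X_\tau=M)=\mathbf 1\{x=M\}+\int_0^{\bar I}\mathbb E_x[X_{\tau\wedge\tau_\lambda}-x]\,d\lambda-\omega,$$
*where $0\le\omega\le\Pr_x(I(X_\tau)>J_\tau)$.*

*Proof.* For $x\in E$ and $\lambda\ge0$, let
$$W_\lambda(x)=\sup_{0\le\tau\le\sigma}\mathbb E_x[\mathbf 1\{X_\tau=M\}-\lambda(X_\tau-x)],$$
and let $W_\lambda=0$ off $E$. Since $X$ is a submartingale, $0\le W_\lambda\le1$. The Bellman equation on $E$ is
$$W_\lambda(x)=\max\{0,\ P(x,M)-\lambda d(x)+(PW_\lambda)(x)\}.$$
The second entry is the supremum over $\tau\ge1$. It is continuous in $\lambda$ and positive exactly when $\lambda<I(x)$. Therefore $W_\lambda(x)$ equals the second entry for $\lambda\le I(x)$, and vanishes for $\lambda\ge I(x)$.

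Next, $W_{J_t}(X_{t+1})=W_{J_{t+1}}(X_{t+1})$, because both sides vanish if $J_{t+1}<J_t$. Together with $J_t\le I(X_t)$, this shows that
$$\mathbf 1\{X_t=M\}-\sum_{s<t}J_s(X_{s+1}-X_s)+W_{J_t}(X_t)$$
is a martingale. It starts at $\mathbf 1\{x=M\}$ and has bounded increments, so optional stopping applies at $\tau$.

Finally, $J_s>\lambda$ if and only if $s<\tau_\lambda$. Hence
$$\sum_{s<\tau}J_s(X_{s+1}-X_s)=\int_0^{\bar I}(X_{\tau\wedge\tau_\lambda}-x)\,d\lambda.$$
Take $\omega=\mathbb E_xW_{J_\tau}(X_\tau)$. ∎

*Proof of Theorem 1.* The value of $\alpha_{\rm free}$ is immediate. Because $X$ is a submartingale, every law in $\mathcal N_g$ has mean in $[\mu_g,m_g]$. This gives $\alpha_{\min}\ge(\max_g\mu_g-m_*)^+$. It also shows that all means in a profile of $\mathcal N$ with gap at most $\alpha$ are at most $m_*+\alpha$.

The stopping time of group $g$ in such a profile therefore has $\mathbb E[X_\tau-X_0]\le R_g$. By the submartingale property again,
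$$\mathbb E[X_{\tau\wedge\tau_\lambda}-X_0]\le\min\{K_g(\lambda),R_g\}.\tag{3}$$
Lemma 4 now gives "$\le$" in (1).

For the converse, let $\alpha\ge(\max_g\mu_g-m_*)^+$, so that $R_g\ge0=K_g(\bar I)$. If $K_g(0)\le R_g$, use $\tau=\sigma$. Otherwise there are consecutive values $\lambda_1<\lambda_2$ of $I$ with $K_g(\lambda_1)>R_g\ge K_g(\lambda_2)$. Mix $\tau_{\lambda_1}$ and $\tau_{\lambda_2}$ so that the mean grows by exactly $R_g$. Then $\tau\wedge\tau_\lambda=\tau$ for $\lambda<\lambda_2$, and $\tau\wedge\tau_\lambda=\tau_\lambda$ for $\lambda\ge\lambda_2$.

In both cases (3) is an equality and $\omega=0$. The resulting means $\min\{m_g,m_*+\alpha\}$ lie in $[m_*,m_*+\alpha]$, so the gap is at most $\alpha$. ∎

### A.3 Proof of Theorem 2

Part 1 follows from Lemma 1.

For $\nu\in\mathcal N$ we have $\nu_gh=D_gh$ and $\nu_gP^\infty=\nu_g^*$, since $(P-\mathrm{Id})h=0$ and $(P-\mathrm{Id})P^\infty=0$. The second identity gives $\|\nu_g-\nu_g^*\|_1\le2\nu_g(E)$. With $c=\frac12\min_gw_g\cdot\min_Eh>0$, the first then gives
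$$H-\mathrm{top}(\nu)=\sum_gw_g\sum_{x\in E}\nu_g(x)h(x)\ge c\|\nu-\nu^*\|.\tag{4}$$
Every plan satisfies Lemma 3 with $\Lambda=L$. Using the plan for $\nu^*$, we obtain $\mathrm{OPT}_T=TU^+H+O(1)$.

*Part 2.* Lemmas 1 and 3 give $\text{Fair-OPT}_T(\alpha)\le TU^+F(\alpha)+U^+L$. For the lower bound, let $\nu^\circ$ attain $F(\alpha)$ and let $\nu^{\min}$ attain $\alpha_{\min}$. For $\eta\in[0,1]$, the profile $\nu^\eta=(1-\eta)\nu^\circ+\eta\nu^{\min}$ satisfies
$$G(\nu^\eta)\le\alpha-\eta(\alpha-\alpha_{\min}),\qquad\mathrm{top}(\nu^\eta)\ge F(\alpha)-\eta.\tag{5}$$
Its plan has $\|D^T-\nu^\eta\|\le2\psi_T$. The plan is therefore $\alpha$-fair for $\eta=2\kappa\psi_T/(\alpha-\alpha_{\min})$, which is exponentially small in $T$. By Lemma 3 it earns at least $TU^+F(\alpha)-O(1)$.

*Part 3.* By (4), $F(\alpha)=H$ exactly when $G(\nu^*)\le\alpha$. Now take an unconstrained optimal policy for horizon $T$. Lemma 3 gives $H-\mathrm{top}(D^T)=O(1/T)$, so (4) gives $G(D^T)\le\alpha_{\rm free}+O(1/T)$. If $\alpha>\alpha_{\rm free}$, this policy is itself $\alpha$-fair for large $T$. ∎

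### A.4 Proof of Corollary 1

Under full investment, the limiting realized mean of group $g$ is $\Gamma_g+M(1-c_g)-e_g$. Here $e_g\ge0$ is the shortfall due to members who fall into $C_4$, and $\mathbb Ee_g\le M\rho$. Taking expectations gives the first claim. Markov's inequality for $e_A+e_B$ gives the second.

Couple the failures of the chain so that they are dominated by i.i.d. Bernoulli variables of mean $p_{\rm fail}$. Suppose the chain starts in $E$ and enters $C_4$ at step $j$. It has then lost score without being clipped at $M$, so more than a fraction $a/(a+b)$ of its $j$ steps were failures. Running averages of i.i.d. variables form a reverse martingale, and Doob's maximal inequality gives $\rho\le p_{\rm fail}(a+b)/a$.

Under the decay condition, the probability of any failure is at most $p_{\rm fail}\sum_{j\ge0}3^{-j}=\frac32p_{\rm fail}$.

Either condition on $N$ gives $M\rho\le\beta/2$. The last claim follows from Theorem 2. ∎

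### A.5 Proof of Proposition 1

Let $M=100$, $a=b=1$, $U^\pm=\pm1$ and $0<q\le0.01$. Set $p(0)=0$, $p(100)=1$, and $p(x)=1-q3^{-x}$ otherwise. The groups have equal size. All of $A$ starts at $50$. Half of $B$ starts at $0$ and half at $96$.

Then $C_4=\{0\}$, $\Gamma_A=\Gamma_B=0$, $p_{\rm fail}=q/3$, and the decay condition holds. The advantage of $A$ in the sense of [8, Assumption 4] is $50-48=2$. So all hypotheses hold with $\beta=1$ and $\alpha=2$ when $q$ is small.

Under any policy, each individual ever fails with probability at most $q$. Investing only in $B$ leaves a gap of at most $50q$, so $\alpha>\alpha_{\min}$. For every $\nu\in\mathcal N$, the mean of $B$ is at most $50$ and the mean of $A$ is at least $50+50\nu_A(M)-50q$. Fairness thus forces $\nu_A(M)\le0.04+q$.

It follows that $F(2)\le0.275$, while $H\ge0.75(1-q)\ge0.7425$. Theorem 2 gives a limiting price above $0.6$. ∎

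## B Omitted Details from Section 4

### B.1 Proof of Theorem 3

**Part (a).** One round moves the realized profile by at most $2\max_g\hat f_{g,t}$. The stopping test therefore guarantees sure fairness. The lower bound on the price follows from $\mathrm{PoF}^{\rm sure}_T\ge\mathrm{PoF}_T$ and Theorem 2.

For the upper bound, consider the process *without* the test. Its individuals are independent, and it agrees with the policy until the test first fails. Below, $\hat D^t$, $D^t$, $\hat f_{g,t}$ and $f_{g,t}=\mathbb E\hat f_{g,t}$ refer to this process. Extend $G$ to signed vectors by $\inf_{\nu'}\{G(\nu')+\kappa\|\cdot-\nu'\|\}$, where $\nu'$ ranges over profiles. The extension is convex and $\kappa$-Lipschitz.

*Step 1: the expected path.* Let $Q^s$ be the expected profile after $s$ rounds of the plan. Let $\nu$ be its limit, and put $r_t=(1-\varepsilon)^t$. Conditioning on the waiting time gives
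$$D^t=r_t(D+\Xi_t)+(1-r_t)\nu,\qquad \Xi_t=\varepsilon\sum_{s=1}^t(1-\varepsilon)^{-s}(Q^s-\nu),$$
and
$$f_{g,t}\le\varepsilon r_t\sum_{s=0}^t(1-\varepsilon)^{-s}\psi_s.$$
Since $(1-\varepsilon)^{2L}\ge3/4$, we have
$$\sum_{s\ge0}(1-\varepsilon)^{-s}\psi_s\le2L\sum_{j\ge0}(4/3)^{j+1}2^{-j}=8L.$$
Using $\|Q^s-\nu\|\le2\psi_s$, we get $\|\Xi_t\|\le16L\varepsilon$ and $f_{g,t}\le8L\varepsilon r_t$. Convexity and the choice of $\varepsilon$ now yield
$$G(D^t)+2\kappa\max_gf_{g,t}\le r_t(\alpha-\gamma+32\kappa L\varepsilon)+(1-r_t)\alpha\le\alpha-\gamma r_t/2.\tag{6}$$

*Step 2: fluctuations.* Let
$$Z=\sup_t\Big\{\|\hat D^t-D^t\|+2\max_g|\hat f_{g,t}-f_{g,t}|\Big\}.$$
The increment $\hat D^{t+1}_g-\hat D^t_g$ averages $n_g$ independent vectors. Each has squared Euclidean norm at most $2$, and vanishes unless that member is selected at an open score. By Cauchy–Schwarz, the expected $\ell_1$ distance of the increment from its mean is at most $\sqrt{2(M+1)f_{g,t}/n_g}$. Similarly, $\mathbb E|\hat f_{g,t}-f_{g,t}|\le\sqrt{f_{g,t}/n_g}$.

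Sum over $g$ and $t$, using $\hat D^0=D^0$ and $\sum_t\sqrt{r_t}\le2/\varepsilon$. This gives
$$\mathbb EZ\le2k\big(\sqrt{2(M+1)}+2\big)\sqrt{8L/(\varepsilon n_{\min})}=O(1/\sqrt n).$$

*Step 3: the cost of stopping.* If the test fails at time $t$, then (6) gives $r_t<2\kappa Z/\gamma$. The fraction that is thereby kept from reaching $M$ is
$$\mathrm{top}(\hat D^\infty)-\mathrm{top}(\hat D^t)\le\mathrm{top}(\nu)-\mathrm{top}(D^t)+2Z\le2r_t+2Z\le(4\kappa/\gamma+2)Z.$$
So the policy brings an expected fraction at least $F(\alpha)-O(1/\sqrt n)$ to $M$. Apply Lemma 3 with $\Lambda=1/\varepsilon+L$.

**Part (b).** Let $s=2L\lceil\log_2T\rceil$, so that $\psi_s\le1/T$. Put
$$z=2\psi_s+\sqrt{(M+1)/n_{\min}}+\sqrt{8\ln(k/\delta)/n_{\min}},\qquad\eta=\kappa z/(\alpha-\alpha_{\min}).$$
For large $T$ and $n$ we have $\eta\le1$. Run the plan for the profile $\nu^\eta$ in (5).

Let $Z_g$ be $\|\hat D^\infty_g-\nu^\eta_g\|_1$ plus twice the fraction of $g$ selected at an open score after round $s$. Then $\|\hat D^t_g-\nu^\eta_g\|_1\le Z_g$ for all $t\ge s$, and $\mathbb EZ_g\le\sqrt{(M+1)/n_g}+2\psi_s$.

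Changing one member's trajectory changes $Z_g$ by at most $4/n_g$. McDiarmid's inequality gives $\Pr(Z_g>\mathbb EZ_g+u)\le e^{-n_gu^2/8}$. Hence, with probability at least $1-\delta$, all $Z_g$ are at most $z$. Both claims now follow from (5) and Lemma 3. ∎

### B.2 Proof of Theorem 4

The catch-up policy is surely fair by construction. We may assume $n_{\min}\ge2(a+b)/\gamma$, since bounded $n$ is covered by the constants.

Draw in advance an independent investment trajectory $X^i$ for each individual $i$. A policy carries out the first $\tau^i$ steps of $X^i$, where a *step* is a selection at an open score. Conditioned on the other trajectories and the policy's own randomness, $\tau^i$ is a stopping time for $X^i$. Lemma 4 therefore applies to it.

Let $\hat K_g(\lambda)$ and $\hat m_g$ be the averages over $i\in g$ of $X^i_{\tau_\lambda}-X^i_0$ and $X^i_\sigma$. Let $Y_g(\lambda)$ be the average of $X^i_{\tau^i\wedge\tau_\lambda}-X^i_0$. Define
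$$\hat R_g=\min_{g'}\hat m_{g'}+\alpha-\mu_g,\qquad\Phi_g=D_g(M)+\int_0^{\bar I}\mathbb E\min\{\hat K_g(\lambda),\hat R_g\}\,d\lambda.$$
The benchmark $\Phi_g$ does not depend on the policy. Write $\hat\mu_g$ for the final realized mean of $g$ under the policy being considered.

*Step 1: a drawdown bound.* Reveal steps one at a time, in any adaptive order. Let $S_j$ be the running sum of a subset of the score changes, where membership is decided before each step is revealed. Every change lies in $[-b,a]$ and has conditional mean at least $d_0$. By Hoeffding's lemma, $e^{-\theta S_j}$ is a supermartingale for $\theta=8d_0/(a+b)^2$. Hence
$$\Pr(\inf\nolimits_jS_j\le-z)\le e^{-\theta z},\qquad\mathbb E[(\inf\nolimits_jS_j)^-]\le1/\theta.\tag{7}$$

*Step 2: no policy exceeds $\Phi_g+O(1/n)$.* Take a policy whose final gap is at most $\alpha$ with probability one. Reveal first the steps it makes, in chronological order, and then all remaining steps. Each of the following is a sum of the type in Step 1:

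- $n_g(\hat K_g(\lambda)-Y_g(\lambda))$ sums the unmade steps of $g$ with charge above $\lambda$.
- $n_g(\hat\mu_g-\mu_g-Y_g(\lambda))$ sums the made steps of $g$ with charge at most $\lambda$.
- For each $g'$, $n_{g'}(\hat m_{g'}-\hat\mu_{g'})$ sums all unmade steps of $g'$.

Fairness gives $\hat\mu_g\le\min_{g'}\hat\mu_{g'}+\alpha$. So $Y_g(\lambda)-\min\{\hat K_g(\lambda),\hat R_g\}$ is at most $1/n_{\min}$ times the total of the negative parts of these $k+2$ sums. By (7),
$$\mathbb EY_g(\lambda)\le\mathbb E\min\{\hat K_g(\lambda),\hat R_g\}+\frac{k+2}{\theta n_{\min}}.$$
By Lemma 4, the expected fraction of $g$ at $M$ is at most $\Phi_g+O(1/n)$, uniformly in the horizon.

*Step 3: where the catch-up policy stops.* Suppose the test fails when group $g$ is about to be served. There are two cases.

(i) *A success would break fairness.* Then $\hat\mu_g+a/n_g>\hat\mu_{g'}+\alpha$ for some $g'$. Since $a/n_g<\gamma\le\alpha$, we get $\hat\mu_{g'}<\hat\mu_g$. So $g'$ is finished and $\hat\mu_{g'}=\hat m_{g'}$. Every unfinished group $g''$ has mean at least $\hat\mu_g$, and therefore
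$$\hat\mu_{g''}-\mu_{g''}\ge\hat R_{g''}-a/n_{\min}.\tag{8}$$

(ii) *A failure would break fairness.* Then $\hat\mu_{g'}>\hat\mu_g-b/n_g+\alpha$ for some $g'$. If $g'$ was never served, then $\hat\mu_{g'}\le\mu_g+\alpha-\gamma$, so $\hat\mu_g\le\mu_g-\gamma/2$. If $g'$ was served, consider the moment just before its last step. Group $g$ was unfinished then, so its mean was at least $\hat\mu_{g'}-a/n_{\min}\ge\hat\mu_g+\gamma/2$.

In case (ii), the total score of $g$ has thus fallen by at least $\gamma n_{\min}/2$ from an earlier value. The policy makes at most $nL$ steps in expectation. Applying (7) conditionally from each step shows that case (ii) has probability at most $nLe^{-\theta\gamma n_{\min}/2}$.

*Step 4: the catch-up policy attains $\Phi_g-O(1/n)$.* Within a group, the following invariant holds. At most one member has current index strictly above her current charge, and such a member has the largest charge in the group.

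Initially no such member exists. If one exists, she has the strictly highest index and is served next in her group. If none exists, the member served has the highest index and hence the largest charge. After a step, the served member's charge is either unchanged or equal to her new index. This preserves the invariant.

It follows that every step is made at the group's largest current charge. It also follows that the terms $\omega$ of Lemma 4 sum to at most $1$ over the group.

Fix $\lambda$. If all members of $g$ end with charge at most $\lambda$, then $Y_g(\lambda)=\hat K_g(\lambda)$. Otherwise $g$ is unfinished and all its steps had charge above $\lambda$, so $Y_g(\lambda)=\hat\mu_g-\mu_g$. Outside case (ii), inequality (8) therefore gives
$$Y_g(\lambda)\ge\min\{\hat K_g(\lambda),\hat R_g\}-a/n_{\min}.$$
In case (ii) the shortfall is at most $2M$. By Lemma 4, the expected fraction of $g$ brought to $M$ is at least $\Phi_g-O(1/n)$. Together with Step 2, this proves the $O(1)$ claim.

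*Step 5: the price for two groups.* A surely fair policy extends to any longer horizon by selecting only individuals at $M$. By Lemma 3, $\lim_T\mathrm{PoF}_T^{\rm sure}$ therefore exists. It equals $1-\sup\mathrm{top}(D^T)/H$, where the supremum is over all horizons and surely fair policies. By Steps 2 and 4, this is $1-\sum_gw_g\Phi_g/H+O(1/n)$.

The minimum inside $\Phi_g$ has three terms:
$$\hat K_g(\lambda),\qquad\hat m_A+\alpha-\mu_g,\qquad\hat m_B+\alpha-\mu_g.$$
By Hoeffding's inequality, a term whose mean is strictly above the smallest mean can be dropped at exponentially small cost. This is uniform in $\lambda$, since there are finitely many rules $\tau_\lambda$.

We have $K_g(\lambda)\le m_g-\mu_g$, $\alpha>0$ and $m_A\ge m_B$. For $g=B$, only the first term survives. For $g=A$, the second term drops, and the other two have equal means exactly on a set of length $\ell$. Off that set, the integrand matches (1) up to an exponentially small error.

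On that set, all rules $\tau_\lambda$ agree almost surely for members of $A$, because $K_A(\lambda)-K_A(\lambda')\ge d_0\,\mathbb E[\tau_\lambda-\tau_{\lambda'}]$ for $\lambda<\lambda'$. The expected minimum there is $R_A-\frac12\mathbb E|S|$, where
$$S=\hat K_A(\lambda)-(\hat m_B+\alpha-\mu_A).$$
This is a sum of independent centered terms $\xi_i$ with $|\xi_i|\le M/n_{\min}$ and total variance $s^2=v/n$.

For such a sum with $s>0$, the $L^1$ Berry–Esseen theorem [4] bounds the Wasserstein distance to the normal law $N(0,s^2)$ by an absolute constant times $\sum_i\mathbb E|\xi_i|^3/s^2$. This ratio is at most $M/n_{\min}$. Hence $\frac12\mathbb E|S|=\sqrt{v/(2\pi n)}+O(1/n)$, which is also trivially true when $v=0$. We conclude that
$$\sum_gw_g\Phi_g=F(\alpha)-w_A\ell\sqrt{\frac{v}{2\pi n}}+O(1/n),$$
which gives the stated formula. ∎
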